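# Partial Information Decomposition of non-affine systems: a localization theorem and a Fisher information formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial information decomposition (PID) divides the information that two sources carry about a target into unique, redundant, and synergistic terms. For continuous targets, analytical values of the BROJA-PID are essentially confined to systems with Gaussian structure and systems in which one source is a degraded copy of the other. Goswami and Merkley asked whether analytical solutions exist when the sources depend non-affinely on the target. We answer this question in the limit of many samples, high counts, or low noise. Our main theorem shows that the PID optimization localizes: it is solved, up to a vanishing error, by averaging over affine tangent systems. This gives closed forms for regular parametric families, convolution-closed families, and symmetric stable noise. In the first two cases the target may be a vector, and neither source needs to identify it. For analytic links $f,g$ with $g$ of full rank, the unique information tends to

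$$H(f(M)\mid g(M))+\tfrac12\,\mathbb E\sum_i\log^+\lambda_i(J_Y^{-1}J_X),$$

where $J_X,J_Y$ are the Fisher information matrices of the sources. For Poisson sources we also find an exactly solvable non-affine family and the short-window PID for arbitrary bounded positive tuning curves. Finally, we show that a previously proposed upper bound can be arbitrarily loose.

## 1 Introduction

Two neural populations $X$ and $Y$ can carry information about a stimulus $M$ separately, in common, or only in combination. Partial information decomposition [1] assigns a number to each of these possibilities. The widely used BROJA-PID [2, 3] obtains them by minimizing mutual information over all couplings of the two sources. For continuous variables this minimization is usually carried out numerically or under a Gaussian approximation [4, 5].

Analytical solutions come from two lines of work. In the first, one source is shown to be a degraded copy of the other, so that one unique information is zero. Barrett [6] did this for Gaussian systems with a scalar target. Goswami, Merkley, and Grover [7] treated Poisson and multinomial systems. Goswami and Merkley [8] treated stable and convolution-closed systems whose parameters are affine in $M$. They left non-affine dependence open and called for further vector extensions.

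The second line concerns Gaussian systems with a vector target. Zhao et al. [9] proved that a Gaussian coupling is optimal. Sheelo, Golan, and Pakman [10] and Kolchinsky [11] found its value in terms of generalized eigenvalues; the same expression had appeared as a secret-key rate [12]. The result of [11] also covers systems whose posteriors are Gaussian with constant covariance. Neither line covers two Poisson neurons with generic tuning curves.

For ordinary mutual information, nonlinear models are handled by the Clarke–Barron formula [13], known in neuroscience through the work of Brunel and Nadal [14]. It expresses the large-sample information through the Fisher information. We know of no counterpart for the BROJA-PID. (The derivative formulas in [15] concern other PID definitions and noise-free interactions.) The Clarke–Barron formula cannot simply be inserted into the minimization. The competing couplings need not be product measures or smooth in $M$, and they may change with the sample size. They must also match the marginals exactly, while the objective diverges.

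In this work, we prove such a counterpart. The main contributions are:

1. In Sec. 3, we prove that the limiting PID of a nonlinear system is determined by its affine tangent systems, through a single-letter formula. The tangent noise need not be Gaussian.
2. In Sec. 4, we evaluate this formula for regular and convolution-closed distributions with vector targets. We obtain the PID terms including their constant parts, and a necessary and sufficient condition for a unique information to vanish in the limit.
3. In Sec. 5, we evaluate it for symmetric stable noise with nonlinear links.
4. In Sec. 6, we solve a non-affine family of Poisson systems exactly, treat short time windows, and examine the upper bound of [8].

## 2 Background

**Notation**: Logarithms are natural and $\log^+=\max(\log,0)$. We write $H$, $h$, and $h_b$ for discrete, differential, and binary entropy, $\mathrm{KL}$ for relative entropy, and $\mathrm{TV}$ for total variation distance. The Jacobian of $f$ is $Df$. The $k$-dimensional Hausdorff measure is $\mathcal H^k$, and $|B|$ is the volume of a convex set in its own dimension. All sample spaces are standard Borel.

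**PID background**: Let $\Delta_P$ be the set of laws $Q(M,X,Y)$ with the same $(M,X)$ and $(M,Y)$ marginals as $P$. Let $I_{\rm ind}$ be the value of $I_Q(M;[X,Y])$ when $X$ and $Y$ are conditionally independent given $M$. Define

$$I_\cup=\inf_{Q\in\Delta_P}I_Q(M;[X,Y]),\qquad S=I_{\rm ind}-I_\cup. \tag{1}$$

The BROJA-PID terms are then

$$\begin{aligned}
UI(M;X\backslash Y)&=I_{\rm ind}-I(M;Y)-S,\\
UI(M;Y\backslash X)&=I_{\rm ind}-I(M;X)-S,\\
RI(M;X,Y)&=I(M;X)+I(M;Y)-I_{\rm ind}+S,\\
SI(M;X,Y)&=I_P(M;[X,Y])-I_{\rm ind}+S.
\end{aligned}\tag{2}$$

Thus $S$ is the only quantity that involves optimization. It equals the synergy when the sources are conditionally independent under $P$, which we do not assume.

**Locally affine sources**: Fix a resolution $\epsilon_n\to0$. A source is a sequence of channels $(P_{n,\theta})_{\theta\in\Theta}$, with $\Theta\subset\mathbb R^p$ open. We call it *locally affine*, with *tangent noise* $Z_\theta\in\mathbb R^p$, if there is an $a\in(0,1]$ such that the following conditions hold. In the first two, $K\subset\Theta$ is any compact set and $C$ depends on $K$.

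- **(A1) Estimability.** For large $n$, some estimator satisfies $\sup_{\theta\in K}\mathbb E_\theta\|\hat\theta_n-\theta\|^a\le C\epsilon_n^a$.
- **(A2) Continuity.** For each $\delta\in(0,1]$, all large $n$, and every $\theta\in K$, there is a law $R$ with $\mathrm{KL}(P_{n,\theta'}\|R)\le C\delta^2$ whenever $\|\theta'-\theta\|\le\delta\epsilon_n$.
- **(A3) Affine tangent.** For each $\theta$, with $u$ ranging over any finite set, the family $P_{n,\theta+\epsilon_nu}$ converges in Le Cam distance to the family of laws of $u+Z_\theta$. Also, $\mathbb E\|Z_\theta\|^a<\infty$ and $\mathrm{KL}(u+Z_\theta\|Z_\theta)=O(\|u\|^2)$.

Convergence in Le Cam distance means that Markov kernels carry each family to within vanishing TV distance of the other [16]. Secs. 4 and 5 verify these conditions for the standard models.

## 3 Computing PID terms from affine tangent systems

At resolution $\epsilon_n$, a smooth link looks affine and a locally affine source looks like additive noise. We show that this local picture determines $S$.

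**Locally affine system**: The target $M\in\mathbb R^d$ has a density, and

$$P(X_n|M)=P^X_{n,f(M)},\qquad P(Y_n|M)=P^Y_{n,g(M)},$$

for two locally affine sources with the same $\epsilon_n$. Put $\Phi=(f,g)$. We assume that $\Phi(M)$ stays in a compact subset of $\Theta_X\times\Theta_Y$. We also assume that $P(M)$-almost every $m$ has a neighborhood on which $\Phi$ is $C^1$ with constant rank.

Piecewise real-analytic links qualify. The rank may differ between regions, and $\Phi$ need not be injective.

For such an $m$, let $V=\operatorname{range}D\Phi(m)$ and $\xi=(Z^X_{f(m)},Z^Y_{g(m)})$. Write $\xi_V$ and $\xi_\perp$ for the orthogonal projections of $\xi$ onto $V$ and $V^\perp$. Define

$$\sigma(m)=\sup_\pi h_\pi(\xi_V\mid\xi_\perp)-h_{\rm ind}(\xi_V\mid\xi_\perp). \tag{3}$$

Here $\pi$ ranges over couplings of the two tangent noises, and "ind" is the independent coupling. A conditional entropy is $-\infty$ if there is no conditional density. We set $\sigma(m)=0$ if $V=\{0\}$.

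**Theorem 1.** *For every locally affine system, $\sigma(M)$ is bounded, and the quantity $S_n$ defined by (1) satisfies*

$$\lim_{n\to\infty}S_n=\mathbb E\,\sigma(M).$$

*Proof.* See Appx. A. $\square$

The proof cuts the parameter space into cells of side $L\epsilon_n$. When $L$ is large, the sources identify the cell under every coupling, so the minimization splits over cells with a small error. The divergent part of the information is the entropy of the cell label, which cancels in $S_n$. Inside a cell the information is bounded, and the system can be replaced by its tangent.

## 4 Computing PID for regular and convolution-closed distributions

### 4.1 Sources with Gaussian tangents

A *Fisher source* is a locally affine source with $\epsilon_n=n^{-1/2}$ and $Z_\theta\sim\mathcal N(0,F(\theta)^{-1})$, where $F$ is continuous and positive definite.

**Proposition 1.** *The following are Fisher sources.*

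*(i) A sample of $n$ independent observations from a family $(P_\theta)$ that is differentiable in quadratic mean, has a continuous nonsingular Fisher matrix $F$, and satisfies, on each compact set and for some $c,C>0$,*

$$1-\int\sqrt{dP_\theta\,dP_{\theta'}}\ge c\|\theta-\theta'\|^2,\qquad \mathrm{KL}(P_\theta\|P_{\theta'})\le C\|\theta-\theta'\|^2 .$$

*(ii) One observation from $\nu_{n\theta}$, $\theta>0$, where $\nu_s*\nu_t=\nu_{s+t}$ and $\nu_t$ has mean $bt\neq0$ and variance $vt\in(0,\infty)$. We require that either $\nu_1$ has a bounded density, or all $\nu_t$ live on $\mathbb Z$ and $\nu_1$ has maximal span one. If $t$ is restricted to integers, $n\theta$ is rounded down. Here $F(\theta)=b^2/(v\theta)$.*

*Proof.* See Appx. B. $\square$

Class (i) contains all minimal exponential families on the interior of their natural parameter space. Class (ii) contains the Poisson, gamma, binomial, and negative binomial families, with $M$ acting through the convolution parameter as in [8].

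### 4.2 PID for general links

For a system of two Fisher sources, the Fisher matrices for the target are

$$J_X=Df^TF_X(f)\,Df,\qquad J_Y=Dg^TF_Y(g)\,Dg .$$

They may be singular. Let $\tau_i(m)\in[0,1]$ be the generalized eigenvalues of $J_X$ relative to $J_X+J_Y$, on the range of $J_X+J_Y$. Each $\tau_i$ is the share of the Fisher information that $X$ holds in one direction.

**Theorem 2.** *For a locally affine system of two Fisher sources,*

$$S_n\to S_\infty:=-\tfrac12\,\mathbb E\sum_i\log\max\{\tau_i(M),1-\tau_i(M)\}. \tag{4}$$

*Proof.* See Appx. C. $\square$

Each direction contributes at most half a bit, with equality when the sources are equally precise in that direction. The local linear algebra is that of the Gaussian solution [10, 11]. Theorem 2 shows that it also governs nonlinear, non-Gaussian systems, provided it is applied at each stimulus value before averaging.

### 4.3 PID for analytic links

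Call a locally affine system *analytic* if $M$ has a bounded density with compact support, and $f,g$ are real-analytic on a connected open set containing that support. Let $k_X$, $k_Y$, and $k$ be the maximal ranks of $Df$, $Dg$, and $D\Phi$.

For Fisher sources, let $h_X$ be the differential entropy of $f(M)$ relative to $k_X$-dimensional volume in the Riemannian metric $F_X$. Define $h_Y$ likewise, and define $h_{XY}$ from $\Phi(M)$, $k$, and $F_X\oplus F_Y$.

**Theorem 3.** *For an analytic system of two Fisher sources, these three entropies are finite, and*

$$\begin{aligned}
I_\cup&=\frac k2\log\frac n{2\pi e}+h_{XY}-S_\infty+o(1),\\
UI(M;X_n\backslash Y_n)&=\frac{k-k_Y}2\log\frac n{2\pi e}+h_{XY}-h_Y-S_\infty+o(1),\\
RI(M;X_n,Y_n)&=\frac{k_X+k_Y-k}2\log\frac n{2\pi e}+h_X+h_Y-h_{XY}+S_\infty+o(1).
\end{aligned}\tag{5}$$

*If $k_Y=d$, and $\lambda_i$ are the eigenvalues of $J_Y^{-1}J_X$, then*

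$$UI(M;X_n\backslash Y_n)\to H(f(M)\mid g(M))+\tfrac12\,\mathbb E\sum_{i=1}^d\log^+\lambda_i(M). \tag{6}$$

*This limit is zero if and only if, almost surely, $f(M)$ is a function of $g(M)$ and $J_X(M)\preceq J_Y(M)$.*

*Proof.* See Appx. D. $\square$

Formula (6) separates two kinds of unique information. The first term measures discrete ambiguities of $Y$ that $X$ resolves, such as the two flanks of a tuning curve. The second measures the extra precision of $X$, counted only at the stimuli and in the directions where $X$ is better.

**Corollary 1.** *Consider an analytic system with scalar $M$ and nonconstant $g$. Let $P(X_n|M)=\nu_{nf(M)}$ and $P(Y_n|M)=\nu_{ng(M)}$ for a family as in Proposition 1(ii). With $\varrho=(f'^2/f)/(g'^2/g)$,*

$$\begin{aligned}
UI(M;X_n\backslash Y_n)&\to H(f(M)\mid g(M))+\tfrac12\mathbb E\log^+\varrho,\\
S_n&\to\tfrac12\mathbb E\log\big(1+\min\{\varrho,1/\varrho\}\big).
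\end{aligned}$$

*Proof.* Substitute $F(\theta)=b^2/(v\theta)$ in (4) and (6). $\square$

These limits are the same for all such convolution-closed families.

For example, take two Poisson neurons with $f=(2+\cos M)^2$, $g=(2+\sin M)^2$, and $M$ uniform on $[0,2\pi]$. Then $\varrho=\tan^2M$. Both unique informations tend to $\log2+2G/\pi\approx1.276$ nats, where $G$ is Catalan's constant, and $S_n\to\log2-2G/\pi\approx0.110$ nats. The minimum-mutual-information rule of [6] would report zero for both unique informations.

## 5 Computing PID for stable distributions

Stable noise remains non-Gaussian at every resolution. Its tangent systems are the affine systems solved in [8, Theorem 1], whose coupling attains the supremum in (3).

**Nonlinear stable system**: The target $M$ is scalar, and

$$X_n=f(M)+\epsilon_nZ,\qquad Y_n=g(M)+\epsilon_nZ'.$$

Each of $Z,Z'$ is standard symmetric $\alpha$-stable, $0<\alpha\le2$, and independent of $M$. The target and links satisfy the assumptions of Sec. 3.

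**Theorem 4.** *For a nonlinear stable system,*

$$S_n\to\frac1\alpha\,\mathbb E\log\frac{|f'(M)|^\alpha+|g'(M)|^\alpha}{\max\{|f'(M)|,|g'(M)|\}^\alpha},$$

*where $0/0=1$. If the system is analytic and $g$ is nonconstant, then*

$$UI(M;X_n\backslash Y_n)\to H(f(M)\mid g(M))+\mathbb E\log^+|f'(M)/g'(M)| .$$

*Proof.* See Appx. E. $\square$

The limiting unique information does not depend on $\alpha$. The synergy of conditionally independent sources does, and it can reach $1/\alpha$ bits.

## 6 Exact solutions and upper bounds for Poisson systems

### 6.1 Finite and small counts

In this subsection $M$ is arbitrary, and the tuning curves $f,g$ are bounded and bounded away from zero. For $\kappa\in[0,\infty)$, let

$$s_\kappa=\tfrac12\Big(f+g+\kappa-\sqrt{(f+g+\kappa)^2-4fg}\Big),$$

and let $s_\infty=0$. Put $u_\kappa=f-s_\kappa$ and $v_\kappa=g-s_\kappa$. Then $u_\kappa v_\kappa=\kappa s_\kappa$ for finite $\kappa$.

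Let $Q_\kappa$ be the coupling $X=N_0+N_1$, $Y=N_0+N_2$, where $N_0,N_1,N_2$ are conditionally independent Poisson variables with rates $s_\kappa,u_\kappa,v_\kappa$. For nonnegative functions of $M$, define

$$\operatorname{Ent}(w)=\mathbb E[w\log w]-\mathbb Ew\log\mathbb Ew,\qquad \mathcal E(s)=\operatorname{Ent}(s)+\operatorname{Ent}(f-s)+\operatorname{Ent}(g-s).$$

**Theorem 5.** *(a) Let the sources be Poisson with rates $f(M)$ and $g(M)$. Suppose that, for some $0<\kappa<\infty$, $u_\kappa$ and $v_\kappa$ are independent under the tilted prior $\tilde P\propto e^{-(f+g-s_\kappa)}P$. Then $Q_\kappa$ attains $I_\cup$. If neither $u_\kappa$ nor $v_\kappa$ is almost surely constant, both unique informations are positive.*

*(b) Let the rates be $tf(M)$ and $tg(M)$, with no further assumption. As $t\to0$,*

$$I_\cup=t\,\mathcal E(s_{\kappa^*})+O(t^2\log(1/t)).$$

*Here $\kappa^*=\infty$ if $\operatorname{Cov}(f,g)\le0$. Otherwise $\kappa^*$ is any positive root of $\operatorname{Cov}(u_\kappa,v_\kappa)=0$, or $0$ if there is none. The redundancy is $o(t)$ if and only if $\operatorname{Cov}(f,g)\le0$.*

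*Proof.* See Appx. F. $\square$

Part (a) gives explicit minimizers for non-affine systems, which is the notion of analytical solution used in [8]. The family is infinite-dimensional. One may choose $\kappa$ and any two laws for $u,v$ with compact support in $(0,\infty)$, set $f=u+uv/\kappa$ and $g=v+uv/\kappa$, and undo the tilt of the product law. Part (b) is the PID counterpart of the short-window expansion of mutual information [17].

### 6.2 The upper bound of Goswami and Merkley

For $f\ge g$, [8, Sec. 6] approximates the minimizer by a coupling $Q_A$. For Poisson rates $nf$ and $ng$, it gives $N_0,N_1,N_2$ the rates $n(g-\delta)$, $n(f-g+\delta)$, and $n\delta$. The constant $\delta\in[0,\inf g]$ is optimized. This bound was very accurate in their simulations, but it can be arbitrarily loose.

**Proposition 2.** *Let $M$ be uniform on $[\beta,1]$, with $g(m)=m$ and $f(m)=m+\beta(2+\sin(m/\beta))$. Then*

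$$\liminf_{n\to\infty}\big(I_{Q_A}(M;[X_n,Y_n])-I_\cup\big)\ge\tfrac12\log(1/\beta)-O(1)\quad\text{as }\beta\to0 .$$

*Proof.* See Appx. G. $\square$

## 7 Discussion and Limitations

We have shown that the PID of a nonlinear system at high resolution is determined by its affine tangents. For regular models, the optimization over distributions is replaced by an average of generalized eigenvalue problems. In the full-rank case, a unique information vanishes in the limit exactly when two conditions on the tuning curves hold, and neither condition requires affine dependence. The formulas also provide non-Gaussian benchmarks, with two positive unique informations, for numerical PID estimators.

**Limitations and Future Work**: Theorems 1–4 are limits in fixed dimension, and we prove no convergence rate. The limit (4) can jump when a perturbation of the links changes their rank, so care is needed near such degeneracies. The compactness assumption excludes firing rates that reach zero. At fixed counts we solve only the family in Theorem 5(a). All results concern the BROJA-PID with two sources. Closed forms for (3) with two unlike non-Gaussian noises remain open.

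## References

[1] P. L. Williams and R. D. Beer. Nonnegative decomposition of multivariate information. arXiv:1004.2515, 2010.

[2] N. Bertschinger, J. Rauh, E. Olbrich, J. Jost, and N. Ay. Quantifying unique information. *Entropy*, 16(4):2161–2183, 2014.

[3] V. Griffith and C. Koch. Quantifying synergistic mutual information. In *Guided Self-Organization: Inception*, pages 159–190, 2014.

[4] A. Pakman et al. Estimating the unique information of continuous variables. *NeurIPS*, 2021.

[5] P. Venkatesh et al. Gaussian partial information decomposition: Bias correction and application to high-dimensional data. *NeurIPS*, 2023.

[6] A. B. Barrett. Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems. *Phys. Rev. E*, 91:052802, 2015.

[7] C. Goswami, A. Merkley, and P. Grover. Computing unique information for Poisson and multinomial systems. arXiv:2305.07013, 2023.

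[8] C. Goswami and A. Merkley. Analytically deriving partial information decomposition for affine systems of stable and convolution-closed distributions. *NeurIPS*, 2024.

[9] W. Zhao, A. Balachandran, C. Tian, and P. P. Liang. Partial information decomposition via normalizing flows in latent Gaussian distributions. *NeurIPS*, 2025.

[10] O. Sheelo, T. Golan, and A. Pakman. Gaussian BROJA partial information decomposition in closed form. arXiv:2610.13464, 2026.

[11] A. Kolchinsky. Redundancy and synergy in multivariate Gaussians via the Blackwell order. arXiv:2610.07360, 2026.

[12] S. Watanabe and Y. Oohama. Secret key agreement from vector Gaussian sources by rate limited public communication. *IEEE Trans. Inf. Forensics Secur.*, 6(3):541–550, 2011.

[13] B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory*, 36(3):453–471, 1990.

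[14] N. Brunel and J.-P. Nadal. Mutual information, Fisher information, and population coding. *Neural Computation*, 10(7):1731–1757, 1998.

[15] J. Milzman and V. Lyzinski. Signed and unsigned partial information decompositions of continuous network interactions. arXiv:2112.12316, 2021.

[16] L. Le Cam and G. L. Yang. *Asymptotics in Statistics*. Springer, 2nd edition, 2000.

[17] S. Panzeri, S. R. Schultz, A. Treves, and E. T. Rolls. Correlations and the encoding of information in the nervous system. *Proc. R. Soc. B*, 266:1001–1012, 1999.

[18] P. K. Banerjee, E. Olbrich, J. Jost, and J. Rauh. Unique informations and deficiencies. arXiv:1807.05103, 2018.

[19] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[20] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[21] A. R. Barron. Entropy and the central limit theorem. *Ann. Probab.*, 14(1):336–342, 1986.

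[22] L. Gavalakis and I. Kontoyiannis. Entropy and the discrete central limit theorem. *Stoch. Process. Appl.*, 170, 2024.

[23] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42, 1988.

[24] V. M. Zolotarev. *One-dimensional Stable Distributions*. AMS, 1986.

## A Proof of Theorem 1

### A.1 Conventions

Let $T=\Phi(M)\in\mathbb R^r$. Its law $\mu$ is supported in a compact product $K\subset\Theta_X\times\Theta_Y$. We may use $T$ as the target. Indeed, a coupling for $M$ induces one for $T$ with no more information, and a coupling for $T$ is also one for $M$. We use the smaller of the two exponents $a$.

Below, $\star$ stands for either $\cup$ or ind. We write $I^n_\star(\mu')$ and $S^n(\mu')$ for the quantities (1) when the parameter has law $\mu'$.

For $t=(\theta,\theta')$ and a bounded random vector $U=(U_X,U_Y)$, we write $I^t_\star(U)$ and $S^t(U)$ for the same quantities in the tangent system

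$$X=U_X+Z^X_\theta,\qquad Y=U_Y+Z^Y_{\theta'} .$$

Let $W$ be uniform on $[0,1)^r$ and independent of $M$. For $L\ge1$, define a random cell and its tangent slice by

$$\mathcal C=T+L\epsilon_n\big([0,1)^r-W\big),\qquad B=V\cap\big([0,1)^r-W\big),$$

where $V=\operatorname{range}D\Phi(M)$. Let $\mu_{\mathcal C}$ be $\mu$ conditioned on $\mathcal C$, and let $U_B$ be uniform on $B$.

### A.2 Formal proof of Theorem 1

The proof has three parts. It uses Lemmas 1–5, proved in Appx. A.3.

**Part 1: Splitting into cells.** By Lemma 1, for all large $n$,

$$|S^n(\mu)-\mathbb E\,S^n(\mu_{\mathcal C})|\le\omega(L),\qquad 0\le S^n(\mu_{\mathcal C})\le S^*,$$

where $\omega(L)\to0$ and $S^*$ is a constant.

**Part 2: Letting $n\to\infty$.** Almost surely, $0$ is interior to the cube $[0,1)^r-W$. The boundary of the cube then meets $V$ in the relative boundary of $B$, which has zero volume in $V$.

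By Lemma 2, the image of $\mu_{\mathcal C}$ under $x\mapsto(x-T)/\epsilon_n$ therefore converges weakly to the law of $LU_B$. Lemma 4 gives $S^n(\mu_{\mathcal C})\to S^T(LU_B)\in[0,S^*]$ almost surely. By bounded convergence,

$$\limsup_n|S^n(\mu)-\mathbb E\,S^T(LU_B)|\le\omega(L).$$

**Part 3: Letting $L\to\infty$.** By Lemma 5, $S^T(LU_B)\to\sigma(M)$; both sides are zero if $V=\{0\}$. Hence $0\le\sigma(M)\le S^*$, and bounded convergence finishes the proof. $\square$

### A.3 Lemmas

**Lemma 1 (localization).** *There are a function $\omega(L)\to0$ and a constant $S^*$ such that, for all large $n$ and every law $\mu$ on $K$,*

$$0\le\mathbb E\big[-\log\mu(\mathcal C)+I^n_\star(\mu_{\mathcal C})\big]-I^n_\star(\mu)\le\omega(L) \tag{7}$$

*and $S^n(\mu)\le S^*$. For fixed $L$, $I^n_\star(\mu_{\mathcal C})$ is bounded uniformly in large $n$.*

*Proof.* The set $\mathcal C\cap K$ splits into at most $N_L$ pieces of diameter at most $\epsilon_n$, where $N_L$ depends only on $L$ and $r$. Mutual information is at most the mean relative entropy to any fixed law. So (A2) with $\delta=1$ gives

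$$I^n_\cup(\mu_{\mathcal C})\le I^n_{\rm ind}(\mu_{\mathcal C})\le\log N_L+2C. \tag{8}$$

The same argument shows that, for fixed large $n$, $I^n_\star$ is bounded over all laws on $K$.

Let $\zeta$ be uniform on $[0,1)^r$, and let $\hat T$ consist of the two estimators in (A1). Rounding coordinatewise, put

$$\Gamma=\lfloor T/(L\epsilon_n)+\zeta\rfloor,\qquad\hat\Gamma=\lfloor\hat T/(L\epsilon_n)+\zeta\rfloor .$$

Given $T$, the grid cell containing $T$ has the law of $\mathcal C$. For fixed $\zeta$ and any $Q\in\Delta_P$,

$$I_Q(T;[X,Y])=H(\Gamma)+I_Q(T;[X,Y]\mid\Gamma)-H_Q(\Gamma\mid X,Y).$$

The last entropy lies between $0$ and $\sum_iH(\Gamma_i-\hat\Gamma_i)$. This sum does not depend on $Q$, because each $\hat\Gamma_i$ uses only one source. Couplings can be chosen separately on the finitely many cells. Hence, after averaging over $\zeta$, (7) holds with $\sum_iH(\Gamma_i-\hat\Gamma_i\mid\zeta)$ on the right.

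For fixed $T,\hat T$, the average of $|\Gamma_i-\hat\Gamma_i|$ over $\zeta$ is $|T_i-\hat T_i|/(L\epsilon_n)$. By Jensen's inequality and (A1), $\mathbb E|\Gamma_i-\hat\Gamma_i|^a\le CL^{-a}$. Bound entropy by cross-entropy against the law on $\mathbb Z$ proportional to $\exp(-L^{a/2}|j|^a)$. This gives (7) with

$$\omega(L)=r\Big(CL^{-a/2}+\log\sum_{j\in\mathbb Z}e^{-L^{a/2}|j|^a}\Big)\to0 .$$

The averages are well defined. Splitting a set $A$ into parts of relative masses $x$ and $1-x$ shows that $\mu(A)I^n_\star(\mu_A)$ is additive up to $\mu(A)h_b(x)$. It is therefore continuous in $\mathbf 1_A\in L^1(\mu)$, hence measurable in the position of a cell.

Finally, subtract the two cases of (7) at $L=1$ and use (8). This gives $S^*=\log N_1+2C+\omega(1)$. $\square$

**Lemma 2 (flatness of the prior).** *For $P(M)$-almost every $m$, with $t=\Phi(m)$ and $k=\dim V$, the measures $\epsilon^{-k}\mu(t+\epsilon\,\cdot)$ converge vaguely to $\rho(t)\mathcal H^k|_V$ as $\epsilon\to0$, where $0<\rho(t)<\infty$.*

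*Proof.* By the rank theorem, almost every $m$ lies in one of countably many open sets $O$ that $\Phi$ maps submersively onto an embedded $C^1$ submanifold of finite volume. Fix $O$. Let $\mathrm v$ be the volume measure of this submanifold, and let $\rho\,\mathrm v$ be the part of $\mu$ that is absolutely continuous with respect to $\mathrm v$.

By the Lebesgue–Besicovitch theorem [19], at $\mathrm v$-almost every $t$ the measure $|\mu-\rho(t)\mathrm v|$ gives mass $o(\epsilon^k)$ to the ball of radius $\epsilon$ about $t$. The corresponding rescalings of $\mathrm v$ converge to $\mathcal H^k$ on the tangent space, which is $V$.

Preimages of null sets under a submersion are null. So the law of $T$ on the event $\{M\in O\}$ is absolutely continuous with respect to $\mathrm v$, and is dominated by $\rho\,\mathrm v$. Thus, almost surely on this event, $T$ is one of the points above and $\rho(T)>0$. $\square$

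If the rank is almost surely $k$, the proof shows that $\rho$ is the density of $\mu$ with respect to $\mathcal H^k$.

Continuity of unique information for finite alphabets is known [18]. The next lemma also controls the removal of a continuous part of the target.

**Lemma 3 (perturbation).** *(a) For a target on a fixed finite set, $I_\star$ is continuous under convergence of the prior and Le Cam convergence of the two channels.*

*(b) Let a target $T$ have channels $p_t,q_t$, and let $\Gamma=\phi(T)$ take at most $N$ values. Suppose that, for all $t$,*

$$\mathrm{KL}(p_t\|\tilde p_{\phi(t)})\le\eta^2,\qquad \mathrm{KL}(q_t\|\tilde q_{\phi(t)})\le\eta^2,$$

*where $0<\eta\le1/4$. Let $\tilde I_\star$ refer to the target $\Gamma$ with channels $\tilde p_j,\tilde q_j$. Then $|I_\star-\tilde I_\star|=O(\eta\log(N/\eta))$, with an absolute constant.*

*Proof.* We use two facts.

First, suppose two laws of $(\Gamma,X,Y)$ are at TV distance $w\le1/2$. Write them as $(1-w)P_0+wP_1$ and $(1-w)P_0+wP_1'$. Both conditional entropies $H(\Gamma|X,Y)$ exceed $(1-w)H_{P_0}(\Gamma|X,Y)$ by an amount in $[0,w\log N+h_b(w)]$. The same holds for $H(\Gamma)$. So the two mutual informations differ by at most

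$$e_N(w)=2w\log N+2h_b(w).$$

Second, a coupling $\tilde Q$ of $\tilde p,\tilde q$ can be repaired into a coupling of $p,q$. Put

$$Q^0=\frac{d(p\wedge\tilde p)}{d\tilde p}(x)\,\frac{d(q\wedge\tilde q)}{d\tilde q}(y)\,\tilde Q .$$

Its mass is $1-w$, with $w\le\mathrm{TV}(p,\tilde p)+\mathrm{TV}(q,\tilde q)$. Its marginals are $p-p^*$ and $q-q^*$, where $p^*,q^*$ are nonnegative and have mass $w$. Then

$$Q=Q^0+p^*\otimes q^*/w \tag{9}$$

couples $p$ and $q$, and $\mathrm{TV}(Q,\tilde Q)\le w$. The last term is omitted if $w=0$. The densities can be chosen jointly measurable in any parameter.

Garbling the sources separately cannot increase $I_\star$. Together with the two facts, this proves (a).

For (b), Pinsker's inequality puts each channel within TV distance $\eta$ of its reference. We have

$$I(T;[X,Y])=I(\Gamma;[X,Y])+I(T;[X,Y]\mid\Gamma). \tag{10}$$

For the independent coupling, the first term is within $e_N(2\eta)$ of $\tilde I_{\rm ind}$, and the second is at most $2\eta^2$.

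Any coupling for $T$ can be averaged given $\Gamma$ and then repaired into a coupling of the references. Hence $I_\cup\ge\tilde I_\cup-e_N(2\eta)$.

Conversely, take couplings $\tilde Q_j$ of the references, and define $Q_t$ from $\tilde Q_{\phi(t)}$ by (9). The first term in (10) is within $e_N(2\eta)$ of the information under $\tilde Q$. The second is at most $\mathbb E\,\mathrm{KL}(Q_T\|R_\Gamma)$, where

$$R_j=(1-\eta)\tilde Q_j+\eta\,\tilde p_j\otimes\tilde q_j .$$

Apply the log-sum inequality to the two summands of $Q_t$ and $R_j$, with $j=\phi(t)$:

$$\mathrm{KL}(Q_t\|R_j)\le\log\frac1{1-\eta}+w\log\frac1{w\eta}+\int\log\frac{dp^*}{d\tilde p_j}\,dp^*+\int\log\frac{dq^*}{d\tilde q_j}\,dq^* .$$

Since $p^*\le p_t$, the first integral is at most

$$\int\log^+\frac{dp_t}{d\tilde p_j}\,dp_t\le\mathrm{KL}(p_t\|\tilde p_j)+\mathrm{TV}(p_t,\tilde p_j)\le\eta^2+\eta .$$

The same bound holds for the second integral. As $w\le2\eta$, the total is $O(\eta\log(1/\eta))$. Taking the infimum over $\tilde Q$ proves (b). $\square$

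**Lemma 4 (local convergence).** *Fix $t\in K$. Let $U_n$ be uniformly bounded and converge in law to $U$. Then $I^n_\star(\mathrm{law}(t+\epsilon_nU_n))\to I^t_\star(U)$.*

*Proof.* Partition a large box into $N=O(\delta^{-r})$ boxes of diameter at most $\delta$ whose boundaries are null for $U$. Let $[u]$ be the center of the box containing $u$.

For large $n$, (A2) supplies reference laws for each box, with $\eta=O(\delta)$. Apply Lemma 3(b) to $U_n$ and to $[U_n]$, using the same references. It follows that replacing $U_n$ by $[U_n]$ changes $I^n_\star$ by $O(\delta\log(1/\delta))$. By the relative entropy bound in (A3), the same holds for $U$ in the tangent system.

For the rounded targets, the priors converge, and the channels converge by (A3). Apply Lemma 3(a), and then let $\delta\to0$. $\square$

**Lemma 5 (affine system with a flat prior).** *Let $V\ne\{0\}$, and let $B\subset V$ be bounded and convex with nonempty interior in $V$. Put*

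$$h_\cup=\sup_\pi h_\pi(\xi_V|\xi_\perp),\qquad h_{\rm ind}=h_{\rm ind}(\xi_V|\xi_\perp),\qquad A=\mathbb E\|Z^X_\theta\|^a+\mathbb E\|Z^Y_{\theta'}\|^a .$$

*Both entropies are finite, and*

$$0\le I^t_\star(LU_B)-\log|LB|+h_\star\le\Delta_L, \tag{11}$$

*where*

$$\Delta_L=AL^{-a/2}+\log\Big(\frac1{|B|}\int_Ve^{-L^{a/2}\operatorname{dist}(x,B)^a}dx\Big)\to0\quad\text{as }L\to\infty .$$

*Proof.* Write $U=LU_B$. Under any admissible $Q$, the law $\pi$ of $\xi=(X,Y)-U$ is a coupling of the tangent noises. Since $U\in V$, the observations determine $\xi_\perp$. Hence

$$h(U\mid X,Y)=h(\xi_V\mid X,Y)\le h_\pi(\xi_V\mid\xi_\perp).$$

This gives both lower bounds in (11). The information $I^t_{\rm ind}(U)$ is finite by (A3), so $h_{\rm ind}>-\infty$. Also $\mathbb E\|\xi\|^a\le A$ under every coupling, so $h_\cup<\infty$.

Conversely, let $\xi\sim\pi$ be independent of $U$, with $h_\pi(\xi_V|\xi_\perp)$ finite. Then

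$$\begin{aligned}I(U;U+\xi)&=h(U+\xi_V\mid\xi_\perp)-h_\pi(\xi_V\mid\xi_\perp)\\&\le(\dim V)\log L+h(U_B+\xi_V/L)-h_\pi(\xi_V\mid\xi_\perp).\end{aligned}$$

Cross-entropy against the density proportional to $\exp(-L^{a/2}\operatorname{dist}(x,B)^a)$ gives $h(U_B+\xi_V/L)\le\log|B|+\Delta_L$. This proves both upper bounds. Dominated convergence gives $\Delta_L\to0$. $\square$

## B Proof of Proposition 1

**Part 1: Regular families.** Condition (A2) holds with $R=P_\theta^{\otimes n}$.

Differentiability in quadratic mean implies weak convergence of the local experiments to $\mathcal N(u,F(\theta)^{-1})$ [20, Theorems 7.2 and 9.4]. On a finite parameter set, weak convergence of experiments is convergence in Le Cam distance [16]. This gives (A3).

For (A1) we use the classical discretized maximum likelihood estimator. Let $\hat\theta$ maximize the likelihood over a maximal $n^{-1/2}$-separated subset of $K$. For two points $\theta_0,\theta'$ of this subset,

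$$P_{\theta_0}^{\otimes n}(\hat\theta=\theta')\le\Big(\int\sqrt{dP_{\theta_0}dP_{\theta'}}\Big)^n\le e^{-cn\|\theta'-\theta_0\|^2}.$$

Summing over the separated points gives $\mathbb E_{\theta_0}\exp(\sqrt n\|\hat\theta-\theta_0\|)\le C'$.

For any $\theta\in K$, choose $\theta_0$ within $n^{-1/2}$ of it. The Donsker–Varadhan inequality yields

$$\mathbb E_\theta\sqrt n\|\hat\theta-\theta_0\|\le n\,\mathrm{KL}(P_\theta\|P_{\theta_0})+\log C'\le C+\log C'.$$

This is (A1) with $a=1$.

**Part 2: Convolution-closed families.** The estimator $X_n/(bn)$ gives (A1).

In the lattice case, add an independent uniform variable on $(-1/2,1/2)$ to the observation. Rounding undoes this, so the experiment is unchanged. Let $\nu_t^\circ$ be the resulting law, with $\nu_t^\circ=\nu_t$ in the density case. Let $\gamma_t$ be the Gaussian law with the same mean and variance.

The entropic central limit theorem states that $\mathrm{KL}(\nu_t^\circ\|\gamma_t)\to0$ along the integers. See [21] for bounded densities and [22] for lattice laws. It extends to real $t$, because $h(\nu_t^\circ)$ is nondecreasing and $h(\gamma_t)-h(\gamma_{\lfloor t\rfloor})\to0$.

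Let $t,t'$ be the convolution parameters corresponding to $\theta,\theta'$ in (A2). Uniformly in these points,

$$\mathrm{KL}(\nu_{t'}^\circ\|\gamma_t)=\mathrm{KL}(\nu_{t'}^\circ\|\gamma_{t'})+\mathrm{KL}(\gamma_{t'}\|\gamma_t)\le\frac{b^2\delta^2}{2v\theta}+o(1).$$

This proves (A2).

Let $X_n^\circ$ be the observation after smoothing. Under the parameter $\theta+u/\sqrt n$, Pinsker's inequality shows that $\sqrt n(X_n^\circ/(bn)-\theta)$ converges in TV to $\mathcal N(u,v\theta/b^2)$. This proves (A3). $\square$

## C Proof of Theorem 2

By Theorem 1, it suffices to evaluate (3). The quantity $h(\xi_V|\xi_\perp)$ is the entropy of $\xi$ given its coset $\xi+V$. An invertible linear map on each source changes both terms of (3) by the same constant. We may therefore whiten the noises, so that $\xi=(G,G')$ has standard Gaussian blocks.

Choose a basis of the range of $J_X+J_Y$ that is orthonormal for $J_X+J_Y$ and diagonalizes $J_X$. Let $A_X,A_Y$ be the matrices of $F_X^{1/2}Df$ and $F_Y^{1/2}Dg$ on this basis. Then

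$$A_X^TA_X=\operatorname{diag}(\tau_i),\qquad A_Y^TA_Y=\operatorname{diag}(1-\tau_i).$$

The map $z\mapsto(A_Xz,A_Yz)$ is an isometry onto $V$. In these coordinates, $\xi_V=A_X^TG+A_Y^TG'$. Put $\tau_i^*=\max\{\tau_i,1-\tau_i\}$.

**Part 1: Upper bound.** Define $\ell_i(\xi)=(A_X^TG)_i/\tau_i$ if $\tau_i\ge1/2$, and $\ell_i(\xi)=(A_Y^TG')_i/(1-\tau_i)$ otherwise.

The linear map $\ell$ agrees with the coordinate map on $V$, so $\ell(\xi)-\xi_V$ is a function of $\xi_\perp$. Under every coupling, $\ell_i(\xi)\sim\mathcal N(0,1/\tau_i^*)$. Hence

$$h_\pi(\xi_V\mid\xi_\perp)\le\sum_ih(\ell_i(\xi))=\tfrac12\sum_i\log(2\pi e/\tau_i^*).$$

**Part 2: A coupling that attains it.** Let $\Lambda=\operatorname{diag}(1/\tau_i^*)$. Both $I-A_X\Lambda A_X^T$ and $I-A_Y\Lambda A_Y^T$ are positive semidefinite. Take independent centered Gaussians $E,E'$ with these covariances, and an independent $N\sim\mathcal N(0,\Lambda)$.

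Then $G=A_XN+E$ and $G'=A_YN+E'$ are standard Gaussian. For this coupling,

$$h(\xi_V\mid\xi_\perp)\ge h(\xi_V\mid E,E')=h(N),$$

which equals the upper bound.

Under independence, $h(\xi_V|\xi_\perp)=\frac12\sum_i\log(2\pi e)$. Thus $\sigma=-\frac12\sum_i\log\tau_i^*$. $\square$

## D Proof of Theorem 3

Let $F=F_X\oplus F_Y$. Under independence, the conditional precision of $\xi_V$ given $\xi_\perp$ is the restriction $F|_V$. Hence

$$h_{\rm ind}(\xi_V\mid\xi_\perp)=\frac k2\log(2\pi e)-\frac12\log\det F|_V .$$

The density of $T$ with respect to Riemannian volume is $\rho/\sqrt{\det F|_V}$. Lemma 6 below therefore gives

$$I_{\rm ind}=\frac k2\log\frac n{2\pi e}+h_{XY}+o(1),$$

and the analogous expansions of $I(M;X_n)$ and $I(M;Y_n)$. Together with (1), (2), and (4), these prove (5).

If $k_Y=d$, identity (13) gives

$$\begin{aligned}
h_Y&=h(M)+\tfrac12\mathbb E\log\det J_Y-H(M\mid g(M)),\\
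h_{XY}&=h(M)+\tfrac12\mathbb E\log\det(J_X+J_Y)-H(M\mid T).
\end{aligned}$$

We have $H(M|g(M))-H(M|T)=H(f(M)|g(M))$. Also $\tau_i=\lambda_i/(1+\lambda_i)$, so

$$\log(1+\lambda_i)+\log\max\{\tau_i,1-\tau_i\}=\log^+\lambda_i .$$

This proves (6). Both terms of (6) are nonnegative, which gives the final assertion. $\square$

**Lemma 6.** *Consider an analytic system in which $h_{\rm ind}(\xi_V|\xi_\perp)$ and the $a$-th moments of the tangent noises are bounded functions of $m$. Then $\log\rho(T)$ is integrable, and*

$$I_{\rm ind}=k\log(1/\epsilon_n)-\mathbb E\big[\log\rho(T)+h_{\rm ind}(\xi_V\mid\xi_\perp)\big]+o(1). \tag{12}$$

*If $k=d$, then*

$$-\mathbb E\log\rho(T)=h(M)+\tfrac12\mathbb E\log\det(D\Phi^TD\Phi)-H(M\mid T), \tag{13}$$

*with all terms finite. The same statements hold for a single source.*

*Proof.* The case $k=0$ is trivial. The single-source proof is identical, with the other source omitted. Let $\Omega$ be a finite union of closed balls that contains the support of $M$ and lies in the domain of analyticity. We use three standard facts.

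- A compact subanalytic set of dimension $k$ is the image of a compact $k$-dimensional analytic manifold under an analytic map [23]. Thus $\Phi(\Omega)$ meets only $O(\epsilon^{-k})$ cells of any grid of side $\epsilon$.
- The fibers of an analytic map on $\Omega$ have a uniformly bounded number of connected components [23].
- For a nonzero analytic function $\psi$, $|\psi|^{-\gamma}$ is integrable on $\Omega$ for some $\gamma>0$. This follows from Weierstrass preparation.

**Part 1: Entropy of the cell label.** Fix $L$, and put $R_n=\mu(\mathcal C)/(L\epsilon_n)^k$. The rank equals $k$ almost everywhere, so Lemma 2 gives $R_n\to\rho(T)|B|$ almost surely. We show that $\log R_n$ is uniformly integrable.

The expectation $\mathbb ER_n^{-1}$ is $(L\epsilon_n)^k$ times the mean number of cells of positive mass. It is bounded by the first fact.

Next choose $k$ coordinates of $\Phi$ and $d-k$ coordinates of $m$ that together form a map $\Psi$ with $\det D\Psi\not\equiv0$. Let $p_M$ be the density of $M$. The density of $\Psi(M)$ is the sum of $p_M/|\det D\Psi|$ over regular preimages. By the second fact, this sum has at most $N_0$ terms. The integral of its $(1+\gamma)$-th power is therefore at most

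$$N_0^\gamma\int_\Omega p_M^{1+\gamma}|\det D\Psi|^{-\gamma},$$

which is finite for small $\gamma$ by the third fact.

Since the support is compact, the density $\rho_0$ of the $k$ chosen coordinates of $T$ also lies in $L^{1+\gamma}$. A cell has no more mass than its projection onto these coordinates. Jensen's inequality now gives $\mathbb ER_n^\gamma\le\int\rho_0^{1+\gamma}$.

The two moment bounds imply $\mathbb E\log R_n\to\mathbb E\log(\rho(T)|B|)$, with an integrable limit. The slice $B$ has diameter at most $\sqrt r$ and contains a ball of $V$ of radius $\min_i\min\{W_i,1-W_i\}$. So $\log|B|$ is integrable, and hence so is $\log\rho(T)$.

**Part 2: The expansion.** By Part 1 and Lemmas 1 and 4, all limit points of $I_{\rm ind}+k\log\epsilon_n$ lie within $\omega(L)$ of

$$\mathbb E\big[I^T_{\rm ind}(LU_B)-\log|LB|-\log\rho(T)\big].$$

In (11), $\Delta_L\le C'-\log|B|$ for all $L\ge1$. Letting $L\to\infty$ and using dominated convergence proves (12).

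**Part 3: Full rank.** Let $j=\sqrt{\det(D\Phi^TD\Phi)}$. By the area formula [19], $\rho(t)$ is the sum of $p_M(m)/j(m)$ over regular preimages $m$ of $t$. Given $T=t$, such a preimage has probability $p_M(m)/(j(m)\rho(t))$. Taking expected logarithms gives (13). The terms are finite by the assumptions on $p_M$ and the second and third facts. $\square$

## E Proof of Theorem 4

**Part 1: The sources are locally affine.** Let $p$ be the density of $Z$. For $\alpha<2$, it is smooth and positive, with $p(x)\sim c|x|^{-1-\alpha}$ and $p^{(j)}(x)=O(|x|^{-1-\alpha-j})$ [24]. Thus $(\log p)''$ is bounded, as it also is for $\alpha=2$.

Taylor's theorem and $\mathbb E(\log p)'(Z)=0$ give $\mathrm{KL}(u+Z\|Z)\le Cu^2$. Conditions (A2) and (A3) follow by rescaling. Condition (A1) holds with $\hat\theta_n=X_n$ and any $0<a<\min\{\alpha,1\}$.

**Part 2: Evaluating (3).** Fix $m$ with $|f'|\ge|g'|$ and $f'\ne0$; the opposite case is symmetric. Put $c=g'/f'$ and $j=(f'^2+g'^2)^{1/2}$. The coset of $\xi=(Z,Z')$ is labelled by $Z'-cZ$, so

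$$h_\pi(\xi_V\mid\xi_\perp)=\log(j/|f'|)+h_\pi(Z\mid Z'-cZ).$$

The last entropy is at most $h(Z)$. Equality holds for the coupling of [8],

$$Z'=cZ+(1-|c|^\alpha)^{1/\alpha}Z'',$$

where $Z''$ is an independent copy of $Z$. Under independence, the entropy is

$$h(Z)+h(Z')-h(Z'-cZ)=h(Z)-\alpha^{-1}\log(1+|c|^\alpha).$$

Hence $\sigma=\alpha^{-1}\log(1+|c|^\alpha)$, and Theorem 1 gives the first limit.

**Part 3: Unique information.** The entropies just computed are bounded in $m$, so Lemma 6 applies. Combining it with the first limit gives

$$\begin{aligned}
I_\cup&=\log(1/\epsilon_n)+h(M)-h(Z)-H(M\mid T)+\mathbb E\log\max\{|f'|,|g'|\}+o(1),\\
I(M;Y_n)&=\log(1/\epsilon_n)+h(M)-h(Z)-H(M\mid g(M))+\mathbb E\log|g'|+o(1).
\end{aligned}$$

Subtracting proves the second limit. $\square$

## F Proof of Theorem 5

**Part 1: Proof of (a).** Drop the subscript $\kappa$. Since $s=uv/\kappa$,

$$Q_\kappa(x,y\mid m)=e^{-(u+v+s)}u^xv^y\sum_{i=0}^{\min(x,y)}\frac{\kappa^{-i}}{i!\,(x-i)!\,(y-i)!}.$$

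The sum does not depend on $m$. A cancellation of this kind also appears in [8, Lemma 17]. By independence under $\tilde P$, the posterior has density

$$q(m\mid x,y)=\frac{d\tilde P}{dP}(m)\,\frac{u^x}{\tilde{\mathbb E}u^x}\,\frac{v^y}{\tilde{\mathbb E}v^y}$$

with respect to $P(M)$.

For every $Q\in\Delta_P$, nonnegativity of relative entropy gives $I_Q(M;[X,Y])\ge\mathbb E_Q\log q$, with equality for $Q_\kappa$. Now $\log q$ is a function of $(m,x)$ plus a function of $(m,y)$, each of at most linear growth. Its expectation is therefore finite and constant on $\Delta_P$. So $Q_\kappa$ is optimal.

It follows that $UI(M;Y\backslash X)=I_{Q_\kappa}(M;Y|X)$. If $v$ is nonconstant, the posterior changes with $y$, and this quantity is positive. The argument for $u$ is symmetric.

**Part 2: Reducing (b) to a rate problem.** Call $s$ admissible if $0\le s\le\min\{f,g\}$. For any $Q\in\Delta_P$, the function $s(m)=Q(1,1|m)/t$ is admissible. Uniformly in $m$ and $Q$,

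$$Q(1,0|m)=t(f-s)+O(t^2),\qquad Q(0,1|m)=t(g-s)+O(t^2).$$

We have $I_Q(M;[X,Y])=\sum_{x,y}\operatorname{Ent}(Q(x,y|\cdot))$, and all terms are nonnegative. The functional $\operatorname{Ent}$ is homogeneous of degree one. On bounded nonnegative functions, a uniform perturbation of size $O(t)$ changes it by $O(t\log(1/t))$. Keeping three terms gives

$$I_Q(M;[X,Y])\ge t\,\mathcal E(s)-O(t^2\log(1/t)).$$

Conversely, comparison with $\mathrm{Poisson}(t\,\mathbb Ew)$ shows that a Poisson count of rate $tw(M)$ carries at most $t\operatorname{Ent}(w)$ nats. The coupling built from conditionally independent counts of rates $ts$, $t(f-s)$, and $t(g-s)$ therefore carries at most $t\,\mathcal E(s)$. Thus

$$I_\cup=t\inf_s\mathcal E(s)+O(t^2\log(1/t)).$$

The same bounds for single sources give $I(M;X)+I(M;Y)=t\,\mathcal E(0)+o(t)$.

**Part 3: Solving the rate problem.** Use the inequality $\operatorname{Ent}(w)\ge\mathbb E[w\log(z/\mathbb Ez)]$, which is an equality when $w$ is proportional to $z$. Apply it to the three terms of $\mathcal E(s)$ with $z=u_\kappa v_\kappa$, $u_\kappa$, and $v_\kappa$. For every $\kappa\in(0,\infty]$, this gives

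$$\mathcal E(s)\ge\mathcal E(s_\kappa)+(\mathbb Es-\mathbb Es_\kappa)\log\frac{\mathbb Eu_\kappa\,\mathbb Ev_\kappa}{\mathbb E[u_\kappa v_\kappa]} . \tag{14}$$

If $\operatorname{Cov}(f,g)\le0$, then (14) with $\kappa=\infty$ shows that $s=0$ is optimal. If $\operatorname{Cov}(u_\kappa,v_\kappa)=0$ for some $\kappa>0$, it shows that $s_\kappa$ is optimal.

In the remaining case, continuity makes the covariance positive for all $\kappa>0$. Let $s$ be admissible and not almost surely equal to $s_0=\min\{f,g\}$. Then $\mathbb Es<\mathbb Es_\kappa$ for small $\kappa$, so (14) gives $\mathcal E(s)\ge\mathcal E(s_\kappa)$. Letting $\kappa\to0$ shows that $s_0$ is optimal.

Finally, $RI=t(\mathcal E(0)-\mathcal E(s_{\kappa^*}))+o(t)$. If $\operatorname{Cov}(f,g)>0$, then (14) with $s=0$ and large finite $\kappa$ gives $\mathcal E(0)>\mathcal E(s_\kappa)$. So the coefficient of $t$ is positive exactly when $\operatorname{Cov}(f,g)>0$. $\square$

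## G Proof of Proposition 2

Fix $\beta$, and put $\psi=f-g$. Since $g$ is injective and $\max\{J_X,J_Y\}\le4/M$, Theorem 3 and (13) give

$$I_\cup\le h(M)+\tfrac12\log\frac n{2\pi e}+\tfrac12\mathbb E\log\frac4M+o(1).$$

Under $Q_A$, for every $\delta\in[0,\beta]$, the statistic $(X_n-Y_n)/n$ has conditional mean $\psi(M)$. Its conditional variance is $(\psi(M)+2\delta)/n\le5\beta/n$.

Let $\Gamma$ label the interval of monotonicity of $\psi$ that contains $M$. It takes finitely many values, and $Y_n/n\to M$ in probability. Fano's inequality gives $H(\Gamma|Y_n)\to0$. Changing variables on each interval and using the Gaussian entropy bound, we obtain, uniformly in $\delta$,

$$\begin{aligned}h(M\mid X_n,Y_n)&\le h(\psi(M)\mid X_n,Y_n,\Gamma)-\mathbb E\log|\psi'(M)|+o(1)\\&\le\tfrac12\log\frac{10\pi e\beta}n-\mathbb E\log|\cos(M/\beta)|+o(1).\end{aligned}$$

Therefore

$$\liminf_n\big(I_{Q_A}(M;[X_n,Y_n])-I_\cup\big)\ge\tfrac12\log\frac1{20\beta}+\mathbb E\log|\cos(M/\beta)|+\tfrac12\mathbb E\log M .$$

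As $\beta\to0$, the last two terms tend to $-\log2$ and $-1/2$. $\square$
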